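# Constant-Factor Optimal Prior-Free Learning for Non-Stationary Bandits with Constrained Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-stationary $K$-armed bandits in which the agent may observe at most $B$ rewards over $T$ rounds. Li and Li (2025) gave a prior-free algorithm with dynamic regret $\tilde O(T(KV_T/B)^{1/3})$, provided that $B=\omega(T^{3/4})$ and the variation $V_T$ lies in $[1/K,\sqrt B/K]$. We remove both restrictions and every logarithmic factor. One algorithm, with no knowledge of the non-stationarity, attains the minimax rate
$$\Theta\Big(T\min\Big\{1,\ \sqrt{K/B}+(KV_T/B)^{1/3}\Big\}\Big)$$
for all $K$, $T$, $B$ and $V_T$. It also has optimal regret $O(T\sqrt{SK/B})$ against arm sequences with $S$ constant pieces, for all $S$ at once and against any oblivious adversary. For $B=T$ this is $O(\sqrt{SKT})$. It improves the $O(\sqrt{SKT}\log^4T)$ bound of Zhang (2026), and also the bound for Exp3.S tuned with knowledge of $S$.

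## 1 Introduction

In a non-stationary multi-armed bandit, an arm that has performed badly may later become the best one. The agent must keep exploring, at a rate that depends on how fast the environment changes. An algorithm is *prior-free* if it needs no information about that speed. Li and Li [9] posed this problem under a budget of $B$ reward observations. Their algorithm HyQue is optimal up to logarithmic factors when the budget is large and the variation is moderate. This leaves a first question:

> *Can one prior-free algorithm be optimal for every query budget and every amount of variation?*

Logarithmic gaps remain even without a budget. The prior-free algorithms for stochastic rewards [3, 7, 13, 15] all lose such factors. For oblivious adversarial rewards, Zhang [16] recently obtained regret $O(\sqrt{SKT}\log^4T)$ against sequences with an unknown number $S$ of pieces. The lower bound is $\Omega(\sqrt{SKT})$, which raises a second question:

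> *Does not knowing the non-stationarity cost more than a constant factor?*

| Paper | Range | Prior-free | Order of the upper bound |
|---|---|---|---|
| Auer et al. [2]; Audibert and Bubeck [1] | $B=T$ | no | $\sqrt{SKT\log(KT/S)}$ |
| Zhang [16] | $B=T$ | yes | $\sqrt{SKT}\log^4T$ |
| Wei and Luo [15]; Suk and Kpotufe [13] | $B=T$ | yes | $(\sqrt{KT}+(KV_T)^{1/3}T^{2/3})\,\mathrm{polylog}\,T$ |
| Li and Li [9] | $B=\omega(T^{3/4})$, $1\le KV_T\le\sqrt B$ | yes | $T(KV_T/B)^{1/3}\,\mathrm{polylog}\,T$ |
| **This work** | **all parameters** | **yes** | $T\sqrt{SK/B}$ and $T\sqrt{K/B}+T(KV_T/B)^{1/3}$ |

*Table 1: The closest results. Bounds in $S$ concern switching regret, and bounds in $V_T$ concern dynamic regret.*

The answers are yes and no, respectively. Our contributions are as follows.

- **The Reinvest algorithm.** We give a prior-free algorithm whose dynamic regret and switching regret are both minimax optimal up to a universal constant (Theorems 4.1 and 5.1).
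- **Tracking without logarithms.** A standard sampling argument is enough to remove the restrictions on $B$ and $V_T$. The main work is the $O(\sqrt{SKT})$ bound for $B=T$, which to our knowledge is new even for known $S$. The algorithm pays for exploration from the rewards that exploration has already earned, and its analysis uses no union bound.

Appendix A describes the earlier ideas on which we build.

## 2 Model and Problem Formulation

**Environment.** There are $K\ge2$ arms and $T$ rounds. Arm $a$ has reward $R_t^a\in[0,1]$ in round $t$, with mean $\mu_t^a$. The reward vectors are independent across rounds, and their laws are fixed before play. Deterministic rewards are allowed, so the model includes every oblivious adversary.

**Constrained feedback.** In round $t$ the agent pulls an arm $a_t$ and may query its reward. It sees nothing otherwise. It may make at most $B$ queries, where $B\in[T]$ is known.

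**Dynamic regret.** Let $\mathcal V$ be the set of environments with $\sum_{t<T}\max_a|\mu_{t+1}^a-\mu_t^a|\le V_T$. As in [5, 9], set
$$\mathcal R_T=\sup_{\mathcal V}\ \mathbb E\sum_{t=1}^T\big(\max_a\mu_t^a-\mu_t^{a_t}\big).$$

**Switching regret.** A sequence $u\in[K]^T$ *switches* at $t$ if $u_t\ne u_{t-1}$. Set
$$\mathcal R_T^S=\sup\ \mathbb E\sum_{t=1}^T\big(\mu_t^{u_t}-\mu_t^{a_t}\big),$$
where the supremum is over all environments and all $u$ with fewer than $S$ switches. The agent knows neither $V_T$ nor $S$.

## 3 A Prior-free Algorithm

### 3.1 Motivation and Challenges

- **Paying for exploration.** Confidence tests over many intervals cost a logarithm. We instead give an arm one unit of credit and keep trying it while its credit, updated by its performance against a baseline, stays positive. A trial loses at most one unit, however long it lasts.
- **Summing over scales.** There are logarithmically many time scales, so their exploration costs must form a convergent series. We give finer scales geometrically smaller allowances and let each reinvest its own earnings. If a scale has many opportunities to earn, one success is likely to keep it running.
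- **Sharing observations.** Giving each scale a fixed fraction of the observations would slow most of them down. We give priority to finer scales and charge the opportunities they take away to their earnings.

### 3.2 The Reinvest Algorithm

**Overview.** Let $b=\lceil T/B\rceil$. Divide time into $T_0=\lceil T/b\rceil$ cells of $b$ rounds, padding the last cell with fictitious rounds of reward zero. The agent pulls one arm throughout cell $i$ and queries at a uniformly random round $t_i$ of that cell. With an independent uniform $U_i\in(0,1)$, define
$$r_i(a)=\mathbf 1\{U_i\le R_{t_i}^a\}.$$
The agent now faces an ordinary bandit game with binary rewards and $T_0$ *steps*. From here on $t$ indexes steps, and $A_t$ is the arm chosen at step $t$.

The steps are grouped into phases. Each phase runs a fresh copy of Tsallis-INF [18], called the *incumbent*. At each step we draw $I_t$ from its current distribution and toss an independent fair coin $\beta_t\in\{0,1\}$. A subroutine may propose an alternative arm $\hat a_t$.

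- If $\beta_t=1$, we play $I_t$ and update the incumbent.
- If $\beta_t=0$, we play $\hat a_t$, or $I_t$ if there is no proposal. The incumbent is not updated.

The *score* of arm $a$ is
$$x_t(a)=(1-\beta_t)\,r_t(a)-\beta_t\,r_t(I_t)\in\{-1,0,1\}.\tag{1}$$
The score of the proposed arm is always observed. The whole array $x$ is unaffected by the proposals. We write $x_t(\hat a_t)=0$ when there is no proposal.

#### 3.2.1 The Fund Subroutine

A fund keeps two nonnegative accounts $P_a$ and $W_a$ for each arm, all initially zero. The first pays for trials. The second makes the fund propose successful arms more often.

> **Algorithm 1: one call to $\mathrm{Fund}(h,\rho)$**
>
> 1. Perform one of the following, each with probability $1/2$.
>    - **Probe.** Draw $a$ uniformly from $[K]$. With probability $\min\{1,\rho/h\}$, add 1 to $P_a$ (a *deposit*). Next, if $P_a\ge1$, propose $a$ and add $x_t(a)$ to $P_a$. Finally, if $P_a\ge h$, move all of $P_a$ into $W_a$ (a *transfer*).
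>    - **Invest.** Select arm $a$ with probability $W_a^2/(Kh^2)$, and no arm with the remaining probability. If $a$ is selected and $W_a\ge1$, propose $a$ and add $x_t(a)$ to $W_a$.
> 2. Replace every $W_a$ by $W_a/\big(1+\nu W_a/(Kh^2)\big)$, using the least $\nu\ge0$ that makes $\sum_aW_a^2\le Kh^2$. Report $\nu$ as the *revenue* of the call.

#### 3.2.2 The Reinvest Framework

A phase of *order* $q\ge0$ has nominal length $n$ and scale $H$ given by
$$n=16^qK,\qquad H=16\sqrt{Kn}.$$
It has levels $j=0,\dots,q$, with parameters
$$h_j=16\cdot4^{q-j},\qquad c_j=Kh_j=4^{-j}H,\qquad m_j=Kh_j^2/256=16^{-j}n.$$
Level $j$ owns two funds: a *scout* $\mathrm{Fund}(2^{-j}h_j,8^{-j})$ and a *worker* $\mathrm{Fund}(h_j,1)$. It also has a timer $Q_j$, and is *on* when $Q_j\ge1$. Revenue is converted at random into *tickets*, which buy time for the worker. The counter $L_j$ records the number of tickets.

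> **Algorithm 2: Reinvest**
>
> Start with $q=0$. At the start of each phase, reset the incumbent, funds, timers and counters. At each step:
>
> 1. Offer the step to levels $q,q-1,\dots,0$ in turn, until one takes it. Level $j$ draws "scout" with probability $2^{-j-1}$, "worker" with probability $1/2$, and "pass" otherwise. It takes the step and calls the named fund if it draws "scout", or if it draws "worker" while on.
> 2. Play as described in the overview, and complete the call using the observed score.
> 3. For each level $j$ that was offered the step, set $Q_j\leftarrow\max\{Q_j-1,0\}$. Let $\nu$ be its revenue at this step, or zero if it called no fund. With probability $\min\{1,\ \nu/c_j+2^j/n\}$, issue a ticket: add 1 to $L_j$ and $64m_j$ to $Q_j$.
> 4. If $\Lambda:=\sum_jc_jL_j\ge12H$, start a new phase of order $0$. Otherwise, if the phase has lasted $n$ steps, start a new phase of order $q+1$.

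Each level uses fresh independent randomness at each step. In particular, a ticket is decided by comparing its probability with a fresh uniform variable.

## 4 Main Theoretical Result

**Theorem 4.1.** *There is a universal constant $C$ with the following property. For all $K\ge2$ and $1\le B\le T$, Reinvest makes at most $B$ queries and satisfies, simultaneously for all $S\ge1$ and $V_T\ge0$,*
$$\mathcal R_T^S\le CT\min\Big\{1,\sqrt{\frac{SK}{B}}\Big\},\qquad
\mathcal R_T\le CT\min\Big\{1,\ \sqrt{\frac KB}+\Big(\frac{KV_T}{B}\Big)^{1/3}\Big\}.$$

Both bounds match Theorem 5.1. The term $T\sqrt{K/B}$ is the cost of the stationary problem. The other term dominates it once $V_T\ge\sqrt{K/B}$.

**Remark 4.2.** If a sequence of best arms has $L$ switches, the first bound gives dynamic regret $O(T\sqrt{(L+1)K/B})$, whatever the variation.

**Remark 4.3.** The algorithm depends on $T$ and $B$ only through $b$. With unrestricted feedback, it achieves $O(\sqrt{SKT})$ without knowing either $S$ or $T$.

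### 4.1 Proof Sketch

We state the lemmas here and prove them in Appendix B.

#### 4.1.1 Feasibility of Reinvest

**Lemma 4.4 (Query budget).** *Reinvest makes at most $B$ queries. Suppose that $\mathbb E\sum_{t\le T_0}(r_t(u_t)-r_t(A_t))\le\Gamma$ for every fixed binary table $r$ and every $u$ with fewer than $S$ switches. Then $\mathcal R_T^S\le b\Gamma$.*

We therefore fix such $r$ and $u$. In Lemmas 4.5–4.9 we consider one phase and condition on the history before it. We number its steps from 1 and let $\tau\le n$ be its last step, allowing for the end of the game. The symbols $L_j$ and $\Lambda$ denote values at the end of step $\tau$. A level issues at most one ticket per step, so
$$\Lambda\le12H+\textstyle\sum_jc_j\le14H.\tag{2}$$

**Lemma 4.5 (Tickets are paid for).** $\ \mathbb E\sum_{t\le\tau}x_t(\hat a_t)\ge\frac12\mathbb E\Lambda-3H.$

#### 4.1.2 Regret Decomposition

Let $\sigma\ge2$ be the first step of the phase at which $u$ switches, with $\sigma=\infty$ if there is none. This time is deterministic. Let $N$ count the switches in steps $2,\dots,\tau$, and let $\mathcal E=\{\tau\ge\sigma\}=\{N\ge1\}$.

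**Lemma 4.6.** *The regret of the phase satisfies*
$$\mathbb E\sum_{t\le\tau}\big(r_t(u_t)-r_t(A_t)\big)\le\underbrace{4H-\tfrac12\mathbb E\Lambda}_{\mathcal R^{\rm base}}+\underbrace{2\,\mathbb E\sum_{\sigma\le t\le\tau}x_t(u_t)}_{\mathcal R^{\rm drift}}.$$

A phase that reaches $\Lambda\ge12H$ pays for the base terms of all phases since the previous return to order 0. It remains to control the drift terms.

#### 4.1.3 Bounding Total Regret

Call a finite sequence in $\{-1,0,1\}$ a *$D$-rise* if its partial sums lie in $[0,D]$ and its total is $D$. The next lemma says that a fund can turn a rise into revenue, whatever the other arms do.

**Lemma 4.7 (Revenue from a rise).** *Let $h$ and $s\le1$ be integer powers of two, and let $0<\rho\le1$. Fix the scores on $\ell$ steps, where $s\ell\le Kh^2/256$. Suppose that the scores of some arm form a $(16Kh/s)$-rise. If $\mathrm{Fund}(h,\rho)$ is called independently with probability $s$ at each step, then from any reachable state its total revenue on these steps is at least $Kh$ with probability at least $\rho/8$.*

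For the analysis, let the incumbent and the levels continue to step $n$, ignoring the stopping rule. If necessary, pad $r$ with zeros and $u$ with its last value. Let $O_j$ be the set of steps in $[\sigma,n]$ offered to level $j$.

For a fixed $j$, let $\mathcal G_t$ be generated by:

- the entire sequence $(\beta_{t'},I_{t'})_{t'\le n}$;
- all the randomness of levels above $j$;
- the randomness of levels $0,\dots,j$ through step $t$.

No level is affected by levels of lower index. Hence $x$ and $O_j$ are $\mathcal G_0$-measurable, and the randomness of level $j$ after step $t$ is independent of $\mathcal G_t$. Also, $\tau$ is a stopping time for this filtration. This is where we use that the environment is oblivious.

A *block* is a set of consecutive elements of $O_j$. A *level-$j$ rise* is a block of at most $m_j$ elements on which $u$ is constant and $x_t(u_t)$ forms a $32c_j$-rise. Choose an inclusion-maximal family $J_1<J_2<\cdots$ of disjoint level-$j$ rises, by a fixed rule depending only on $x$, $u$ and $O_j$. Call $J_k$ *covered* if $Q_j\ge|J_k|$ at its start.

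**Lemma 4.8 (Few rises are uncovered).**

*(a) Given $\mathcal G_t$ just before $J_k$, level $j$ issues a ticket during $J_k$ with probability at least $16^{-j-1}$. If $J_k$ is covered, the probability is at least $1/16$.*

*(b) The number $U$ of uncovered members of the family satisfies $\mathbb E[U\mid\mathcal G_{\sigma-1}]\le33\cdot16^j$.*

Covered rises produce tickets, and (2) limits the number of tickets. A phase therefore contains few rises of either kind, which bounds the drift.

**Lemma 4.9 (Drift).** *For every $j\in\{0,\dots,q\}$,*
$$\mathcal R^{\rm drift}\le2^{17}c_j\big(16^j\,\mathbb P(\mathcal E)+\mathbb EN\big).$$

In each phase we choose the level whose $c_j$ is of order $\sqrt{KT_0/S}$, or level 0 if the phase is too short to have one. Summing gives the bound needed in Lemma 4.4.

**Lemma 4.10 (All phases).** $\ \mathbb E\sum_{t\le T_0}(r_t(u_t)-r_t(A_t))\le2^{30}\sqrt{SKT_0}.$

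## 5 Lower Bound

**Theorem 5.1.** *Let $K\ge2$, $B,S\in[T]$ and $V_T\ge0$. Every algorithm that makes at most $B$ queries, even one that knows $S$ and $V_T$, satisfies*
$$\mathcal R_T^S\ge\frac T{128}\min\Big\{1,\sqrt{\frac{SK}B}\Big\},\qquad
\mathcal R_T\ge\frac T{256}\min\Big\{1,\ \sqrt{\frac KB}+\Big(\frac{KV_T}B\Big)^{1/3}\Big\}.$$

These rates are essentially known [5, 8, 9, 14]. Appendix C gives a short proof that covers all parameters and allows the agent to divide its queries among time periods adaptively.

## Limitations and Future Work

Our proof gives $C=2^{32}$. The result determines the order of the minimax regret, and we make no claim about practical performance. The guarantees concern expected regret, and we prove no tail bound. Obliviousness cannot be dropped, since simultaneous optimality in $S$ is impossible against an adaptive adversary [10].

We do not know whether a bandit algorithm can achieve $O(\sum_i\sqrt{K\ell_i})$ against every sequence with pieces of lengths $\ell_i$. Bounds of this form hold under full information [11] and, with logarithmic factors, for significant shifts [13].

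## Appendix A. Related Work

**Non-stationary bandits.** Besbes et al. [5] introduced the variation budget. Random exploration at many time scales is the basis of the prior-free algorithms in [3, 7, 13, 15], and our priority for finer scales follows [15]. Those algorithms restart after a statistical test. The restart in Reinvest is justified by the reward earned before it.

**Switching regret.** The closest works are [12] and [16]. Qian and Wei [12] observed that negative static regret can pay for exploration against an oblivious adversary. Their warm-up algorithm also follows a randomly probed arm while it remains good. Zhang [16] separates main updates from challenges by a fair coin, and restarts the main learner once the challengers have accumulated enough credit. We use all of these ideas.

The squared weights and their normalization in Algorithm 1 are those of Poly-INF and Tsallis-INF [1, 18], written in terms of square roots of probabilities. Related updates without importance weights appear in [17]. The last-passage and interval-covering arguments in Appendix B are classical. Our additions are the two-account fund, the ticket mechanism that makes the cost of the scales summable, and their analysis. Pasteris et al. [11] removed the logarithm in $T$ under full information by a different method.

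**Constrained feedback.** Querying at random times is standard in label-efficient learning [1, 6], as is sampling a random round within a block [4]. Query budgets were studied for stationary bandits in [8] and for non-stationary bandits in [9].

## Appendix B. Proof of Theorem 4.1

### B.1 Queries and Accounts

#### B.1.1 Proof of Lemma 4.4

There is at most one query per cell, and $T_0\le B$.

Fix a comparator $v$ on the original rounds, extended constantly over the padding. The sequence $u_i=v_{t_i}$ has no more switches than $v$. The arm $A_i$ is independent of $(t_i,r_i)$, so
$$b\,\mathbb E\big[r_i(u_i)-r_i(A_i)\big]=\mathbb E\sum_{t\in\text{cell }i}\big(\mu_t^{v_t}-\mu_t^{A_i}\big).$$
All the pairs $(t_i,r_i)$ can be drawn in advance, independently of the algorithm's other randomness. Sum over $i$ and apply the hypothesis conditionally on these pairs. ∎

#### B.1.2 Proof of Lemma 4.5

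Suppose that line 2 of Algorithm 1 changes $W$ to $W'$ with $\nu>0$. Then $\sum_a(W'_a)^2=Kh^2$, and the amount removed from the accounts is
$$\sum_a(W_a-W_a')=\frac{\nu}{Kh^2}\sum_aW_aW_a'\ge\nu.$$
Otherwise the sum of the accounts changes only through deposits and the scores of proposals. All accounts stay nonnegative. Hence, on every sample path,
$$\sum_{t\le\tau}x_t(\hat a_t)\ge\text{total revenue}-\text{total deposits}.\tag{3}$$

The event $\{t\le\tau\}$ is determined before step $t$, so we may compute expected counts by summing conditional probabilities. The ticket rule gives
$$\mathbb E\Lambda\le\mathbb E[\text{total revenue}]+\sum_j2^jc_j\le\mathbb E[\text{total revenue}]+2H.$$
Since $n/h_0=H/256$, the expected deposits of scout $j$ are at most
$$n\cdot2^{-j-1}\cdot\frac12\cdot\frac{8^{-j}}{2^{-j}h_j}=\frac{2^{-j}H}{1024}.$$
Level $j$ is on for at most $64m_jL_j$ of the steps offered to it by time $\tau$. At each of them its worker deposits with probability $1/(4h_j)$. The worker's expected deposits are thus at most $c_j\mathbb EL_j/16$.

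The expectation of the right side of (3) is therefore at least $\frac{15}{16}\mathbb E\Lambda-2H-H/512$. ∎

### B.2 Bounding Total Regret

#### B.2.1 Proof of Lemma 4.6

The coin $\beta_t$ is independent of the past, of $I_t$ and of the proposal. By (1), conditionally on the past,
$$\mathbb E[r_t(A_t)-r_t(I_t)]=\mathbb E\,x_t(\hat a_t),\qquad \mathbb E[r_t(u_t)-r_t(I_t)]=2\,\mathbb E\,x_t(u_t).\tag{4}$$

We use the following guarantee [18, Theorem 1] for Tsallis-INF with importance-weighted estimates. Over at most $n$ rounds with losses in $[0,1]$, its expected regret against any fixed arm is at most $4\sqrt{Kn}+1$. This holds even if the losses depend on its previous actions.

Condition on all the coins $\beta$, on the randomness of the levels, and on the random seeds used to draw $I_t$ when $\beta_t=0$. On the steps with $\beta_t=1$, consider the losses
$$(1-r_t(a))\,\mathbf 1\{t\le\tau,\ t<\sigma\}.$$
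They are determined by the incumbent's previous actions, and they agree with its actual losses until the indicator vanishes. Thus
$$\mathbb E\sum_{t\le\tau,\ t<\sigma}\beta_t\big(r_t(u_1)-r_t(I_t)\big)\le4\sqrt{Kn}+1.$$
Deleting the factor $\beta_t$ doubles this unconditional expectation. The incumbent's expected regret before $\sigma$ is therefore at most $10\sqrt{Kn}\le H$.

By (4), its expected regret from $\sigma$ onward is $\mathcal R^{\rm drift}$. By (4) and Lemma 4.5, the agent's expected reward exceeds the incumbent's by at least $\frac12\mathbb E\Lambda-3H$. Combining the three statements proves the lemma. ∎

#### B.2.2 Proof of Lemma 4.7

Let $a$ be the rising arm, $X_t=\sum_{t'\le t}x_{t'}(a)$ and $d=Kh/s$. Since $16d\le\ell\le Kh^2/(256s)$, we have $h\ge4096$. In particular, $h$ and $d$ are integers.

**Step 1: a transfer occurs with probability at least $\rho/4$.** Let $\ell'$ be the first time at which $X_t=6d$. Let $\chi_t$ indicate that the fund is called at step $t$, chooses to probe, and draws $a$. These indicators are independent, with mean $s/(2K)$.

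Put $Z_t=\sum_{t'\le t}\chi_{t'}x_{t'}(a)$. Then $\mathbb EZ_{\ell'}=3h$ and $\operatorname{Var}Z_{\ell'}\le h^2/512$. By Chebyshev's inequality, $Z_{\ell'}\ge2h$ with probability at least $1/2$.

Condition on a realization of $\chi$ with this property. For $k=0,\dots,h-1$, let $p_k$ be the last $t\le\ell'$ with $Z_{t-1}\le k$. Then $Z_{p_k-1}=k$, and $Z_t\ge k+1$ for $p_k\le t\le\ell'$. So the $p_k$ are $h$ distinct probes of $a$.

Suppose a deposit occurs at $p_k$. Until the next transfer from $P_a$, induction shows that every probe of $a$ leads to a proposal and that $P_a\ge1+Z_t-k$ after step $t$. At $t=\ell'$ this lower bound exceeds $h$, so a transfer occurs by then.

The deposit coins are independent of $\chi$. A transfer to $W_a$ thus occurs by time $\ell'$ with probability at least
$$\tfrac12\big(1-(1-\rho/h)^h\big)\ge\rho/4.$$

**Step 2: after a transfer, the revenue reaches $Kh$ with probability at least $1/2$.** Condition on the history through the first such transfer, at time $t_0\le\ell'$. Let $\nu_t$ be the revenue at step $t$, and let $\Phi_t=Kh^2/W_a$ at the end of that step.

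Line 2 of Algorithm 1 increases $Kh^2/W_a$ by exactly $\nu_t$, and transfers only decrease it. In particular, $\Phi_{t_0}\le Kh+\nu_{t_0}$.

Let $t_1$ be the first $t\ge t_0$ with $\Phi_t>8Kh$, or $\ell$ if there is none. Each step $t\in(t_0,t_1]$ starts with $w:=W_a\ge h/8$. Write $x=x_t(a)$, so that $w+x\ge h/16$. Let $\xi_t$ be the change in $\Phi$ caused by investing in $a$. It equals $-Kh^2x/(w(w+x))$ with probability $sw^2/(2Kh^2)$, and zero otherwise. Conditionally on the past,
$$\mathbb E\xi_t=\frac s2\Big(-x+\frac{x^2}{w+x}\Big)\le-\frac{sx}2+\frac{8s}h,\qquad
\mathbb E\xi_t^2=\frac{sKh^2x^2}{2(w+x)^2}\le128sK.$$

The terms $8s/h$ sum to at most $Kh/32$. The sum of the centered $\xi_t$ over $(t_0,t_1]$ is a stopped martingale with variance at most $128sK\ell\le(Kh)^2/2$. With probability at least $1/2$, that sum is at most $Kh$.

On this event, suppose that $\sum_t\nu_t<Kh$. Since $X_{t_0}\le6d$,
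$$0<\Phi_{t_1}\le3Kh+\frac{Kh}{32}-\frac s2(X_{t_1}-X_{t_0})<7Kh-\frac s2X_{t_1}.$$
As $X_{t_1}\ge0$, we get $\Phi_{t_1}<8Kh$, and so $t_1=\ell$. But then $sX_{t_1}/2=8Kh$ and the right side is negative, a contradiction. Multiplying the probabilities in the two steps proves the lemma. ∎

#### B.2.3 Proof of Lemma 4.8

Write $m=m_j$ and count only the steps in $O_j$.

**Part (a).** We use an elementary fact. If independent events have probabilities $\min\{1,z_t\}$, where $\sum_tz_t\ge z$ and $0\le z\le1$, then at least one occurs with probability at least $1-e^{-z}\ge z/2$.

*Covered rises.* The level stays on throughout $J_k$. The worker's evolution there is therefore independent of the uniform variables that decide tickets in $J_k$. Lemma 4.7, with $(h,s,\rho)=(h_j,\frac12,1)$, gives revenue at least $c_j$ with probability at least $1/8$. A ticket follows with conditional probability at least $1/2$.

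*Any rise with $|J_k|\le2^{-j}m$.* Apply Lemma 4.7 to the scout, with $(h,s,\rho)=(2^{-j}h_j,2^{-j-1},8^{-j})$. The hypotheses hold because $16Kh/s=32c_j$ and $s|J_k|\le4^{-j}m=Kh^2/256$. The scout earns at least $2^{-j}c_j$ with probability at least $8^{-j}/8$. Its evolution does not depend on this level's tickets, so a ticket follows with conditional probability at least $2^{-j}/2$. The product is $16^{-j-1}$.

*Any rise with $|J_k|>2^{-j}m$.* The terms $2^j/n$ in the ticket rule sum to more than $m/n=16^{-j}$. They alone give a ticket with probability at least $16^{-j}/2$.

**Part (b).** Let $e_k$ be the position in $O_j$ of the last element of $J_k$. Call $k$ *dense* if $e_{k+i}-e_k\le im$ whenever $i\ge1$ and $J_{k+i}$ exists.

At most $n/m=16^j$ indices are not dense. To see this, take the first such $k$ and an $i$ with $e_{k+i}-e_k>im$. Discard the indices $k,\dots,k+i-1$, and repeat from index $k+i$. The resulting intervals $(e_k,e_{k+i}]$ are disjoint. Each is longer than $m$ times the number of indices discarded with it, which proves the count.

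Now let $k$ be dense, and condition on a history through $J_k$ in which a ticket was issued during $J_k$. We claim that all later rises are covered with probability at least $1/2$.

The timer is at least $63m$ at the end of $J_k$. Let $\eta_i$ count the rises among $J_{k+1},\dots,J_{k+i}$ that contain a ticket. At the start of $J_{k+i}$ the timer is at least
$$63m+64m\eta_{i-1}-(e_{k+i}-e_k-|J_{k+i}|).$$
If $J_{k+i}$ is uncovered, density therefore gives
$$i-1\ge63+64\eta_{i-1}.\tag{5}$$

Consider the process $\exp(i/32-\eta_i)$, stopped just before the first uncovered rise after $J_k$. It starts at 1. It is a supermartingale by part (a), since $1-(1-e^{-1})/16\le e^{-1/32}$. If an uncovered rise occurs, (5) shows that the process reaches $e^{63/32}>2$. The maximal inequality for nonnegative supermartingales proves the claim.

Whether $J_k$ is covered is known at its start. For each dense $k$, part (a) and the claim give, conditionally on $\mathcal G_{\sigma-1}$,
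$$\mathbb P(J_k\text{ is the last uncovered rise})\ge\tfrac12\,16^{-j-1}\,\mathbb P(J_k\text{ is uncovered}).$$
The events on the left are disjoint. Hence the expected number of uncovered dense indices is at most $32\cdot16^j$. Adding the indices that are not dense completes the proof. ∎

#### B.2.4 Proof of Lemma 4.9

We may assume $\sigma\le n$. Define
$$Y_j=\mathbb E\sum_{t\in O_j,\ t\le\tau}x_t(u_t),\qquad M_j=\mathbb E\sum_{t\in O_j,\ t\le\tau}x_t(u_t)\,\mathbf 1\{\text{level $j$ is on at }t\}.$$
Every step is offered to level $q$, so $\mathcal R^{\rm drift}=2Y_q$.

**Step 1: the score of a block.** Fix $j$. For a block $I$, let $g(I)$ count the rises $J_k$ contained in $I$. Let $N(I)$ count the consecutive pairs in $I$ on which $u$ differs. We claim that
$$\sum_{t\in I}x_t(u_t)\le32c_j\big(2g(I)+N(I)+|I|/m_j+3\big).\tag{6}$$

Cut $I$ at the boundaries of the $J_k$, at the changes of $u$, and after every $m_j$ elements. At most two rises meet $I$ without being contained in it, and each adds at most one cut. So the bracket in (6) bounds the number of pieces.

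A piece inside a rise has sum at most $32c_j$. Every other piece is disjoint from all the $J_k$. If such a piece had sum at least $32c_j$, a shortest sub-block with that property would be a level-$j$ rise. This would contradict maximality, so (6) holds.

**Step 2: counting rises.** Let $F$ count the covered rises that start by time $\tau$. Whether a rise is counted is known at its start, and at most one counted rise ends after $\tau$. Also, $F=0$ outside $\mathcal E$, and $\mathcal E\in\mathcal G_{\sigma-1}$. Lemma 4.8 therefore gives
$$\mathbb EF\le16\,\mathbb E[(L_j+1)\mathbf 1_{\mathcal E}],\qquad\mathbb E[U\mathbf 1_{\mathcal E}]\le33\cdot16^j\,\mathbb P(\mathcal E).\tag{7}$$

On $\mathcal E$, apply (6) to $I=O_j\cap[\sigma,\tau]$. Here $g(I)\le F+U$, $N(I)\le N$ and $|I|/m_j\le16^j$. With (7), this yields
$$Y_j\le\bar Y_j:=32c_j\,\mathbb E\big[(32L_j+102\cdot16^j+N)\mathbf 1_{\mathcal E}\big].$$

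The elements of $I$ at which the level is on form at most $L_j$ blocks, of total length at most $64m_jL_j$. An uncovered rise contained in one of these blocks must contain a ticket, since the timer would otherwise expire during it. These blocks thus contain at most $F+L_j$ rises. Sum (6) over them and use (7), noting that $N\ge1$ on $\mathcal E$:
$$M_j\le32c_j\,\mathbb E\big[(2F+69L_j+N)\mathbf 1_{\mathcal E}\big]\le\bar M_j:=32c_j\,\mathbb E\big[(101L_j+33N)\mathbf 1_{\mathcal E}\big].$$

**Step 3: combining levels.** Use the filtration of level $i\ge1$. The score $x_t(u_t)$, the events $\{t\in O_i\}$ and $\{t\le\tau\}$, and the timer at the start of step $t$ are all $\mathcal G_{t-1}$-measurable. An offered step is passed on with conditional probability $1-2^{-i-1}-\frac12\mathbf 1\{\text{on}\}$. Hence
$$Y_{i-1}=(1-2^{-i-1})Y_i-\tfrac12M_i.$$

The bounds $\bar Y_j$ and $\bar M_i$ are nonnegative, and $\prod_{i\ge1}(1-2^{-i-1})\ge\frac12$. Iterating from level $j$ to level $q$, and using $\sum_{i>j}c_i\le c_j/3$, we obtain
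$$Y_q\le2\bar Y_j+\sum_{i>j}\bar M_i\le32\,\mathbb E\big[(101\Lambda+204\cdot16^jc_j+13c_jN)\mathbf 1_{\mathcal E}\big].$$
By (2), $\Lambda\le14\cdot16^jc_j$. Therefore $Y_q\le2^{16}c_j(16^j\mathbb P(\mathcal E)+\mathbb EN)$. ∎

#### B.2.5 Proof of Lemma 4.10

If $T_0<SK$, the regret is at most $T_0\le\sqrt{SKT_0}$. Assume $T_0\ge SK$. Each phase bound holds conditionally on the history before that phase, and there are at most $T_0$ phases. We may therefore add the bounds and take expectations.

A phase of order $q\ge1$ immediately follows one that lasted exactly $n/16$ steps. On every sample path,
$$\sum_{\text{phases with }q\ge1}n\le16T_0,\qquad\sum_{\text{phases}}N\le S.\tag{8}$$

**Base terms.** Split the phases into runs of orders $0,1,2,\dots$. In each run, the sum of $4H$ is at most $\frac{16}3H_{\rm last}$, where $H_{\rm last}$ belongs to its last phase. Every run except possibly the final one ends with $\Lambda/2\ge6H_{\rm last}$. Its sum of $4H-\Lambda/2$ is therefore nonpositive.

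In the final run, (8) and $K\le T_0$ give $H_{\rm last}\le64\sqrt{KT_0}$. The base terms thus total at most $342\sqrt{KT_0}$.

**Drift terms.** Choose $q_*\ge0$ so that $n_*=16^{q_*}K$ satisfies $n_*\le T_0/S<16n_*$. Put $H_*=16\sqrt{Kn_*}$. Apply Lemma 4.9 as follows.

- If $q\le q_*$, take $j=0$. Since $\mathbb P(\mathcal E)\le\mathbb EN$, the drift is at most $2^{17}H_*\cdot2\,\mathbb EN$.
- If $q>q_*$, take $j=q-q_*$. Then $c_j=H_*$, and the drift is at most $2^{17}H_*(n/n_*+\mathbb EN)$.

By (8), the drift terms total at most
$$2^{17}H_*\big(16T_0/n_*+2S\big)\le258\cdot2^{17}SH_*\le258\cdot2^{21}\sqrt{SKT_0}.$$
Adding the base terms gives less than $2^{30}\sqrt{SKT_0}$. ∎

#### B.2.6 Total Regret

Since $b\le2T/B$ and $T_0\le B$, Lemmas 4.4 and 4.10 give
$$\mathcal R_T^S\le2^{31}T\sqrt{SK/B}\qquad\text{for every }S\ge1.$$

Now fix an environment in $\mathcal V$ and an integer $S\ge1$. Greedily partition the original rounds into maximal intervals of internal variation at most $V_T/S$. Each interval except the last, together with the transition after it, has variation greater than $V_T/S$. There are thus at most $S$ intervals.

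On each interval, let the comparator play an arm that is best in its first round. That arm is within $2V_T/S$ of optimal throughout the interval. Therefore
$$\mathcal R_T\le\frac{2V_TT}S+2^{31}T\sqrt{\frac{SK}B}.$$
Taking $S=\max\{1,\lceil(V_T^2B/K)^{1/3}\rceil\}$ gives
$$\mathcal R_T\le2^{32}\,T\Big(\sqrt{K/B}+(KV_T/B)^{1/3}\Big).$$
Both regrets are also at most $T$. This proves Theorem 4.1. ∎

## Appendix C. Proof of Theorem 5.1

**Step 1: a random environment.** Fix $S\in[T]$ and $0<\delta\le\min\{1,\sqrt{SK/B}\}$. Set $\varepsilon=\delta/8$. Divide the rounds into $S$ batches, each of length at least $\ell=\lfloor T/S\rfloor\ge T/(2S)$.

Independently for each batch $i$, let $\theta_i=0$ with probability $1/2$, and otherwise draw $\theta_i$ uniformly from $[K]$. In batch $i$, arm $a$ has Bernoulli rewards with mean $\frac12+\varepsilon\mathbf 1\{a=\theta_i\}$. Every such environment has variation at most $(S-1)\varepsilon$, and a sequence of best arms with fewer than $S$ switches.

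**Step 2: change of measure.** Write $\mathbb E_{i,a}$ for expectation given $\theta_i=a$. Let $n_{i,a}$ be the expected number of queries to arm $a$ in batch $i$, given $\theta_i=0$. Since $\mathbb P(\theta_i=0)=\frac12$, the budget implies
$$\sum_{i,a}n_{i,a}\le2B,$$
however the queries are allocated.

Compare the laws of the history through batch $i$ under $\theta_i=0$ and under $\theta_i=a$. They agree before that batch. By the chain rule, their relative entropy is $n_{i,a}\,\mathrm{kl}(\frac12,\frac12+\varepsilon)\le4\varepsilon^2n_{i,a}$.

Let $f_{i,a}$ be the fraction of the first $\ell$ rounds of batch $i$ in which $a$ is pulled. Pinsker's inequality gives
$$\mathbb E_{i,a}f_{i,a}\le\mathbb E_{i,0}f_{i,a}+\varepsilon\sqrt{2n_{i,a}}.$$
Averaging and applying Jensen's inequality,
$$\frac1{SK}\sum_{i,a}\mathbb E_{i,a}f_{i,a}\le\frac1K+2\varepsilon\sqrt{\frac B{SK}}\le\frac34.$$
The expected regret against the best arms is therefore at least
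$$\frac{\varepsilon\ell}{2K}\sum_{i,a}\big(1-\mathbb E_{i,a}f_{i,a}\big)\ge\frac{\varepsilon\ell S}8\ge\frac{\delta T}{128}.$$
Some fixed environment has at least this regret.

**Step 3: choice of parameters.** Taking $\delta=\min\{1,\sqrt{SK/B}\}$ proves the switching bound. When $S=1$ the environments are stationary, so $\mathcal R_T\ge\frac T{128}\min\{1,\sqrt{K/B}\}$ for every $V_T\ge0$.

If $V_T>0$, take instead $\delta=\min\{1,(KV_T/B)^{1/3}\}$ and $S=\lceil\delta^2B/K\rceil\le T$. Then $\delta\le\sqrt{SK/B}$, and the variation is at most $\delta^3B/(8K)\le V_T$. Hence $\mathcal R_T\ge\frac T{128}\min\{1,(KV_T/B)^{1/3}\}$. Averaging the two lower bounds on $\mathcal R_T$ completes the proof. ∎
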